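\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Direct Proof of Noisy Linear Convergence of\\
Stochastic Gradient Descent for CV@R Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalogerias showed that stochastic gradient descent minimizes the
Conditional Value-at-Risk (CV@R) of a loss at a linear rate, up to a
noise floor, under a set-restricted Polyak-\L ojasiewicz (P\L) condition
on the loss and a drift condition on the CV@R threshold. The proof
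passes through a P\L{} inequality for the CV@R objective on an auxiliary
region. We give a short proof without that stage. Holding the current
tail event fixed produces a minorant that touches the objective and
separates the model parameter from the threshold. Each of the two
conditions controls one of its two terms. The argument proves the full
theorem with slightly better constants, needs no assumption on atoms of
the loss, and applies to threshold updates other than gradient steps.
\end{abstract}

\noindent\textbf{Keywords.} Conditional Value-at-Risk, Risk-Aware
Learning, Stochastic Gradient Descent, Polyak-\L ojasiewicz Inequality,
Envelope Principle.

\section{Introduction}

Conditional Value-at-Risk (CV@R) scores a predictor by its average loss
on the worst fraction of examples. The formula of \citet{RU2000} turns
its minimization into the minimization of an expectation $G_\alpha$ over
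the model parameter and one scalar threshold, to which Stochastic
Gradient Descent (SGD) applies. General analyses of this approach give
sublinear rates \citep{Soma2020,Meng2023}. Under additional conditions,
\citet[Theorem 1]{Kalogerias2020} obtained a \emph{linear} rate up to a
fixed accuracy, without assuming convexity.

That proof starts from a formula for $\nabla G_\alpha$, obtained by
differentiating a nonsmooth integrand. Its main lemma establishes a
Polyak-\L ojasiewicz (P\L) inequality \citep{Polyak1963} for $G_\alpha$
on a region defined by a lower bound on a tail probability. A hypothesis
on the drift of the threshold is then converted into membership in that
region. Finally, the expected decrease is bounded in terms of
$\|\nabla G_\alpha\|^2$, so that the SGD analysis of
\citet[Theorem 4]{Karimi2016} can be followed. The closest later work we
know of is that of \citet{Pun2023}, who adapt the proof of the lemma to a
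different region, containing the optimum, and derive regret bounds. Their
argument also passes through a P\L{} inequality for $G_\alpha$.

Here we prove the theorem with no intermediate lemma, no auxiliary region
and no estimate of $\|\nabla G_\alpha\|$. The observation is that the
drift hypothesis can be used \emph{as it stands}: it already says that
the threshold covers, on average, a fixed fraction of the way up to its
optimal value. Once the tail event is frozen, the objective is linear in
the threshold, so this progress is progress in function value. The same
frozen function supplies the gradient of $G_\alpha$, and the positive
part never has to be differentiated.

The elementary ingredients are known. Freezing the tail event in order to
compare with the optimum is the opening step of Lemma 1 in
\citet{Kalogerias2020}, where the fact that the tail probability exceeds
$\alpha$ is also used as it is below. That a differentiable function
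shares its gradient with a touching minorant is the envelope principle
\citep{Danskin1966,Milgrom2002}, which \citet[Lemma A.3]{Yang2020} use
to transfer a P\L{} condition to a pointwise maximum. The closing scalar
recursion is the one in \citet{Karimi2016}. Our contribution is the
shorter route from the hypotheses to that recursion. No result of these
papers is invoked in the proof.

\section{CV@R Learning}

Let an example $\xi=(x,y)\in\R^d\times\R$ have law $\cP$. For a predictor
$f(\cdot,\theta)$ with parameter $\theta\in\R^m$, write
$\ell_\theta(\xi)\triangleq\ell(f(x,\theta),y)$ for its loss, which is
integrable for every $\theta$. At level $\alpha\in(0,1)$, the CV@R of
$\ell_\theta$ is the infimum over $t\in\R$ of
\begin{equation}\label{eq:G}
G_\alpha(\theta,t)\triangleq t+\frac1\alpha\E\{(\ell_\theta-t)_+\}.
\end{equation}
The learning problem is therefore to minimize $G_\alpha$ over
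$z=(\theta,t)$. We call $t$ the \emph{threshold} and
$\cA(z)\triangleq\{\xi:\ell_\theta(\xi)>t\}$ the \emph{tail event} at
$z$. All norms are Euclidean.

\section{The CV@R-SGD Algorithm}

We work under the following regularity condition.

\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}
\item For almost every $\xi$, the loss is convex in $\theta$. In this
case $\nabla\ell_\theta(\xi)$ denotes a measurable choice of subgradient.
\item Every $\theta$ has a neighborhood on which, for almost every $\xi$,
the loss is Lipschitz with an integrable constant $C_\theta(\xi)$, and
the loss is differentiable at $\theta$ for almost every $\xi$.
\end{enumerate}
\end{assumption}

In the second case \citet{Kalogerias2020} also requires
$\cP(\ell_\theta=t)=0$ for all $(\theta,t)$. We will not need this.

Given independent examples $\xi^1,\xi^2,\dots$ of law $\cP$, stepsizes
$\beta,\gamma>0$ and a deterministic starting point $z^0$, CV@R-SGD
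generates $z^n=(\theta^n,t^n)$ by
\begin{align}
t^{n+1}&=t^n+\gamma\Big[\frac1\alpha\one_{\cA(z^n)}(\xi^{n+1})-1\Big],
\label{eq:t}\\
\theta^{n+1}&=\theta^n-\frac\beta\alpha\one_{\cA(z^n)}(\xi^{n+1})\,
\nabla\ell_{\theta^n}(\xi^{n+1}).\label{eq:theta}
\end{align}
We write $\E_n$ for expectation given the history
$\mathscr{D}_n=\sigma(\xi^1,\dots,\xi^n)$.

We say that $G_\alpha$ is \emph{$L$-smooth along the iterates} up to time
$T$ if, almost surely for $0\le n\le T$, it is differentiable at $z^n$
and
\begin{equation}\label{eq:smooth}
G_\alpha(z^{n+1})\le G_\alpha(z^n)
+\langle\nabla G_\alpha(z^n),z^{n+1}-z^n\rangle
+\frac L2\|z^{n+1}-z^n\|^2 .
\end{equation}
This is the sense in which \citet{Kalogerias2020} uses $L$-smoothness on
the set of iterates. It holds whenever $\nabla G_\alpha$ is $L$-Lipschitz
on the segments joining consecutive iterates.

\section{The Set-Restricted Polyak-\L ojasiewicz Condition}

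For a \emph{fixed} event $A$ with $\cP(A)>0$, put
\[
F_A(\theta)\triangleq\E\{\ell_\theta\mid A\},\qquad
v_A(\theta)\triangleq\E\{\nabla\ell_\theta\mid A\}.
\]
The vector $\nabla\ell_\theta$ is integrable. In the first case of
Assumption \ref{ass} its coordinates lie between integrable difference
quotients, and in the second its norm is at most $C_\theta$. For every
$u\in\R^m$,
\begin{equation}\label{eq:first}
F_A(\theta+hu)\ge F_A(\theta)+h\langle v_A(\theta),u\rangle+o(h)
\qquad(h\downarrow0),
\end{equation}
by the subgradient inequality in the first case and by dominated
convergence in the second.

\begin{defn}[\textbf{Set-Restricted P\L}, \citealp{Kalogerias2020}]
Let $\Delta=\Delta_m\times(-\infty,\bar t\,]$ with
$\Delta_m\subseteq\R^m$. The loss satisfies the \emph{$\cA$-restricted
P\L{} inequality} on $\Delta$ with parameter $\mu>0$ if
\begin{equation}\label{eq:PL}
\frac12\|v_A(\theta)\|^2\ge\mu\Big(F_A(\theta)-\inf_{\Delta_m}F_A\Big)
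\end{equation}
for every $(\theta,t)\in\Delta$ whose tail event $A=\cA(\theta,t)$ has
positive probability.
\end{defn}

\section{Linear Convergence of CV@R-SGD}

The boxed bound below is Theorem 1 of \citet{Kalogerias2020}.

\begin{thm}[\textbf{Noisy Linear Convergence}]\label{thm}
Fix $\alpha\in(0,1)$ and $T\in\mathbb{N}$, and let Assumption \ref{ass}
hold. Suppose that the loss satisfies the $\cA$-restricted P\L{}
inequality on $\Delta$ with parameter $\mu$, and that
$z^*=(\theta^*,t^*)$ minimizes $G_\alpha$ over $\Delta$. Suppose that,
almost surely for $0\le n\le T$, we have $z^n\in\Delta$ and
\begin{equation}\label{eq:drift}
\E_n\{t^{n+1}\}>t^n+2\gamma\mu(t^*-t^n)_+ .
\end{equation}
Finally, let $G_\alpha$ be $L$-smooth along the iterates up to time $T$,
let $\E\{\|\nabla\ell_{\theta^n}(\xi^{n+1})\|^2\}\le C_T^2<\infty$ for
$0\le n\le T$, and let $\rho\triangleq2\mu\min\{\beta,\gamma\}<1$. Then
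the errors $e_n\triangleq\E\{G_\alpha(z^n)-G_\alpha(z^*)\}$ satisfy
\begin{equation}\label{eq:sharp}
e_{T+1}\le(1-\rho)^{T+1}e_0+K,\qquad
K\triangleq\frac{L(\gamma^2+\beta^2C_T^2)}{2\alpha^2\rho}.
\end{equation}
In particular,
\begin{equation}\label{eq:main}
\boxed{\;e_{T+1}\le(1-2\mu\min\{\beta,\gamma\})^{T}e_0
+\frac{(\max\{\beta,\gamma\})^2}{\min\{\beta,\gamma\}}\,
\frac{L(1+C_T^2)}{4\alpha^2\mu}.\;}
\end{equation}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm}]
Fix $n\le T$ and condition on $\mathscr{D}_n$. Write
$z=(\theta,t)=z^n$, $\delta=z^{n+1}-z^n$, $A=\cA(z)$ and
$q=\cP(A)/\alpha$. The mean step of the threshold is $\tau=\gamma(q-1)$.
By \eqref{eq:drift}, $\tau>\rho(t^*-t)_+$, and so $q>1$. With
$v=v_A(\theta)$, the full mean step is $\E_n\delta=(-\beta qv,\tau)$.

Replacing the positive part in \eqref{eq:G} by multiplication by $\one_A$
gives
\[
G_\alpha(\theta',t')\ge H(\theta',t')\triangleq qF_A(\theta')-(q-1)t'
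\quad\text{for all }(\theta',t'),\text{ with equality at }z.
\]
By \eqref{eq:first}, it follows that
$\langle\nabla G_\alpha(z),w\rangle\ge\langle(qv,1-q),w\rangle$ for every
direction $w$, that is, $\nabla G_\alpha(z)=(qv,1-q)$. Hence
\begin{equation}\label{eq:key}
\begin{aligned}
-\langle\nabla G_\alpha(z),\E_n\delta\rangle
&=\beta q^2\|v\|^2+(q-1)\tau\\
&\ge\rho\,q\big(F_A(\theta)-F_A(\theta^*)\big)+\rho\,(q-1)(t^*-t)\\
&=\rho\big(H(z)-H(z^*)\big)\ \ge\ \rho\big(G_\alpha(z)-G_\alpha(z^*)\big).
\end{aligned}
\end{equation}
The second line is a termwise comparison. The first term uses
$\beta q\ge\rho/(2\mu)$ and \eqref{eq:PL}, and the second uses
$\tau\ge\rho(t^*-t)$.

Since $|\one_A/\alpha-1|\le1/\alpha$, the updates give
$\frac L2\E\|\delta\|^2\le\rho K$. Taking expectations in
\eqref{eq:smooth}\footnote{Every term is integrable. The step $\delta$ is
square integrable, and so is $\nabla G_\alpha(z^n)$, because $-\beta qv$
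is a block of $\E_n\delta$ and $q$ is bounded. Integrability of
$G_\alpha(z^{n+1})$ then follows by induction from \eqref{eq:smooth} and
the bounded lower estimate $G_\alpha(z^{n+1})\ge t^{n+1}$.} and using
\eqref{eq:key}, we get
\[
e_{n+1}-K\le(1-\rho)(e_n-K),\qquad 0\le n\le T,
\]
which proves \eqref{eq:sharp}. The bound \eqref{eq:main} follows because
$e_0\ge0$ and
$\gamma^2+\beta^2C_T^2\le(\max\{\beta,\gamma\})^2(1+C_T^2)$.
\end{proof}

We add two comments on the hypotheses. First, the proof does not depend
on the threshold taking a gradient step. Keep the parameter update
\eqref{eq:theta}, choose any $\rho\in(0,1)$ with $\rho\le2\mu\beta$, and
replace \eqref{eq:t} and \eqref{eq:drift} by any adapted rule such that,
almost surely for $0\le n\le T$,
\begin{equation}\label{eq:general}
\cP(\cA(z^n))\ge\alpha,\qquad
\E_n\{t^{n+1}\}-t^n\ge\rho(t^*-t^n),\qquad
|t^{n+1}-t^n|\le\gamma/\alpha .
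\end{equation}
These are the only properties of the threshold that were used, so under
the remaining hypotheses \eqref{eq:sharp} holds with this $\rho$. For
CV@R-SGD itself with $\beta<\gamma$, this shows that the factor
$2\gamma\mu$ in \eqref{eq:drift} can be lowered to $2\beta\mu$ at no
cost.

Second, the original hypotheses concern a finite horizon. Under
\eqref{eq:drift}, the first $T$ examples all fall in their tail events
with probability at least $\alpha^T$. The requirement $z^T\in\Delta$ thus
forces $t^0+T\gamma(1-\alpha)/\alpha\le\bar t$. Relatedly,
\citet{Pun2023} observe that the tail probability condition of
\citet{Kalogerias2020} cannot hold at a global optimum. These limitations
belong to the statement of Theorem \ref{thm}, whichever proof is used.

\section{A Simple Example}

For CV@R-SGD with $\beta=\gamma$, the left side of \eqref{eq:key} equals
$\gamma\|\nabla G_\alpha(z)\|^2$, so the P\L{} inequality of
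\citet{Kalogerias2020} at the iterates comes out as a byproduct. The
following example shows that the argument does not rely on any such
inequality.

Let $\alpha=1/2$ and $\ell_\theta=\theta^2/2+y$, where $\theta\in\R$ and
$y$ has density $|y|$ on $[-1,1]$. Take $\Delta=\R\times(-\infty,1]$.
Since $v_A(\theta)=\theta$ and $F_A(\theta)-\inf F_A=\theta^2/2$,
condition \eqref{eq:PL} holds with $\mu=1$. Moreover,
\[
G_\alpha(\theta,t)=\theta^2/2+g(t-\theta^2/2),\qquad
g(s)\triangleq s+2\E\{(y-s)_+\},
\]
where $g'(s)=s|s|$ on $[-1,1]$ and $g'(s)=\operatorname{sign}(s)$
elsewhere. Thus $z^*=(0,0)$, and $\nabla G_\alpha$ is Lipschitz on
bounded sets. For $|t|\le1$,
\[
G_\alpha(0,t)-G_\alpha(z^*)=|t|^3/3,\qquad
\|\nabla G_\alpha(0,t)\|^2=t^4 .
\]
Now let $\beta=\gamma<1/2$, $\rho=2\beta$ and $z^0=(0,-1)$, and update
the threshold by $t^{n+1}=(1-\rho)t^n$. This rule uses knowledge of $t^*$
and serves only as an illustration. Then $\theta^n=0$ and
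$\cP(\cA(z^n))=(1+(t^n)^2)/2$, so \eqref{eq:general} holds and the proof
applies for every $T$, with constants independent of $T$. Yet
\[
\frac{\|\nabla G_\alpha(z^n)\|^2}{G_\alpha(z^n)-G_\alpha(z^*)}
=3|t^n|\longrightarrow0,
\]
so $G_\alpha$ satisfies no P\L{} inequality along this trajectory.

\section{Conclusion}

The noisy linear rate of CV@R-SGD follows from one termwise comparison
for the objective with its tail event frozen. The set-restricted P\L{}
condition handles the parameter, the drift condition handles the
threshold, and smoothness turns their sum into a contraction. Because the
threshold enters only through \eqref{eq:general}, a natural next question
is whether an implementable rule can maintain those conditions over long
horizons.

\end{document}
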